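# THE EXACT NOISE CONDITION FOR THE QUASI-OPTIMALITY AND HANKE-RAUS RULES IN TIKHONOV REGULARIZATION AND LANDWEBER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise sets on which a minimization-based noise level-free parameter choice rule converges for every nonzero solution of a linear ill-posed problem are characterized. The noise sets are assumed to be scale invariant and disjoint from the range of the operator. The rules belong to a class that contains the quasi-optimality and Hanke-Raus rules for Tikhonov regularization and Landweber iteration. Convergence is shown to be equivalent to a stability estimate, and also to an inequality for the spectral measure of the noise. If these fail, the error is unbounded for a residual set of solutions. An explicit logarithmic weakening of the usual Muckenhoupt condition is sufficient for convergence, and it is necessary if the spectrum has bounded gaps on a logarithmic scale. As an application, the quasi-optimality rule for Tikhonov regularization is shown to converge almost surely, under Gaussian noise with independent coefficients of polynomially decaying variance, for exponentially ill-posed problems and for the one-dimensional backward heat equation. The Muckenhoupt condition fails in both cases.

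**Key words.** regularization, heuristic parameter choice rule, quasi-optimality rule, Hanke-Raus rule, Muckenhoupt condition, converse result

**AMS subject classifications.** 65J20, 47A52, 65J22

## 1. Introduction

By the Bakushinskii veto [1], a parameter choice rule that ignores the noise level cannot converge for all noise if the problem is ill-posed. The convergence theory of such rules therefore restricts the noise. For the quasi-optimality rule [13], an abstract restriction was used by Glasko and Kriksin [5], and verifiable ones were found in [2, 8, 11]. Kindermann [7] extended this analysis to general rules that minimize a functional of the parameter and the data. He showed that the Hanke-Raus rules [6] converge on a set $\mathcal N_1$ of noise and the quasi-optimality rules on a smaller set $\mathcal N_2$. Both sets are defined by inequalities of Muckenhoupt type, which have since been the standard hypothesis; see, e.g., [9, 10].

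These results give sufficient conditions, and they leave out some basic examples. Kindermann, Pereverzyev, and Pilipenko [9] studied Gaussian noise with polynomially decaying variances. For mildly ill-posed problems and sufficiently slow decay, it belongs to $\mathcal N_2$ almost surely, but this fails if the singular values decay exponentially. For the backward heat equation on an interval, we shall see that $\mathcal N_2$ contains no nonzero element at all. Average-case results such as [3] avoid the Muckenhoupt condition, but they treat the solution as random.

We ask for the converse of the convergence theorem in [7]: *if one of these rules converges for every nonzero solution, what does the noise have to satisfy?* To our knowledge, this question has not been considered. We answer it for scale-invariant noise sets disjoint from the range, and for a class of rules that covers Tikhonov regularization and Landweber iteration. If the spectrum has bounded gaps on a logarithmic scale, the answer is a single explicit inequality, which is strictly weaker than the Muckenhoupt condition. Unlike that condition, it distinguishes Tikhonov regularization from Landweber iteration.

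Section 2 fixes the class of rules. In Section 3, we prove an equivalence theorem that needs no assumption on spectral gaps. Its proof combines Lagrange duality with the Baire category argument behind the Banach-Steinhaus theorem.

In Section 4, we derive the explicit condition and show that it also yields convergence rates.

In Section 5, we determine how smooth admissible noise can be, compare the rules, and settle the two examples mentioned above. Section 6 interprets the results and lists their limitations.

## 2. Parameter choice rules and noise cones

Let $A:X\to Y$ be a bounded injective operator between real separable Hilbert spaces. We assume that its range $R(A)$ is dense and not closed and that $\|A\|<1$. The data are $y_\delta=Ax^\dagger+e$, and $\delta=\|e\|$. The nonzero spectrum of $A^*A$ is denoted by $\Sigma$; it accumulates at $0$. The letters $c,C$ stand for generic positive constants, and $\asymp$ means equality up to such constants.

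By the spectral theorem and the polar decomposition, we may assume that $X=Y=L^2(\Omega)$ and $Ax=\sqrt\lambda\,x$, with a measurable function $\lambda:\Omega\to\Sigma$. Integrals without a differential are taken over $\Omega$. For $z\in Y$ we put $\hat z=z/\sqrt\lambda$. In terms of the spectral family $F_\lambda$ of $AA^*$,
$$\int f(\lambda)\,\hat z^2=\int f(\lambda)\lambda^{-1}\,dF_\lambda\|z\|^2 .$$

The parameter set $M\subset(0,1]$ satisfies $1\in M$ and $\overline M=M\cup\{0\}$. We also assume that, for some $q\in(0,1)$, it meets every interval $[qt,t]$ with $0<t\le1$. The sets $M_\alpha=M\cap[\alpha,1]$ are compact.

The regularization operators are $R_\alpha=g_\alpha(A^*A)A^*$, with a spectral filter [4] such that
$$g_\alpha(\lambda)\asymp\frac1{\alpha+\lambda},\qquad \lim_{\alpha\to0}\lambda g_\alpha(\lambda)=1 .$$
Then $\|R_\alpha A\|\le C$, $R_\alpha Ax\to x$ as $\alpha\to0$, and
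$$\|R_\alpha e\|^2\asymp\int\min\{1,\lambda/\alpha\}^2\hat e^2\le\frac{\|e\|^2}{\alpha},\qquad \|R_\alpha e\|\le C\max\{1,\gamma/\alpha\}\,\|R_\gamma e\| . \tag{2.1}$$
In particular, $\|R_\alpha e\|\to\infty$ as $\alpha\to0$ if $e\notin R(A)$.

The parameter $\alpha^*(y_\delta)$ is any minimizer over $M$ of $\psi(\cdot,y_\delta)$, where
$$\psi(\alpha,z)^2=\int k_\alpha(\lambda)\,\hat z^2 .$$
The following is assumed throughout.

**ASSUMPTION 2.1.**

A1. *The kernel $k_\alpha(\lambda)$ is continuous and positive on $M\times(0,\|A\|^2]$.*

A2. *There are $p\in\{1,2\}$ and $b\ge1$ such that*
$$k_\alpha(\lambda)\le C\min\{(\lambda/\alpha)^p,(\alpha/\lambda)^b\},\qquad k_\alpha(\lambda)\ge c(\lambda/\alpha)^p\ \text{ for }\lambda\le\alpha .$$

A3. *For each $t\in(0,\|A\|^2]$ there is $\gamma_t\in(0,1]$ such that, for all $\alpha<\gamma\le\gamma_t$ in $M$, the function $\sqrt\lambda\,(k_\gamma(\lambda)-k_\alpha(\lambda))$ is positive and nonincreasing on $[t,\|A\|^2]$.*

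It follows that $\psi(\alpha,\cdot)$ is a norm with $\psi(\alpha,z)\le C\|z\|/\sqrt\alpha$. By dominated convergence, $\psi$ is continuous on $M\times Y$, and $\psi(\alpha,Ax)\to0$ as $\alpha\to0$.

The table lists the kernels of the quasi-optimality (QO), discrete quasi-optimality (DQO), and Hanke-Raus (HR) rules from [7, (4.1)–(4.3)]. Here $s=\lambda/\alpha$ and $\tau\in(0,\infty]$, and the discrete rule compares $\alpha$ with $q_0\alpha$ for a fixed $q_0\in(0,1)$. For Landweber iteration, $\alpha=1/j$ and $r=(1-\lambda)^j$.

| method | rule | $k_\alpha(\lambda)$ | $p$ | $b$ |
|---|---|---|---|---|
| Tikhonov | $\psi_{QO}$ | $s^2(1+s)^{-4}$ | 2 | 2 |
| Tikhonov | $\psi_{DQO}$ | $(1-q_0)^2s^2(1+s)^{-2}(q_0+s)^{-2}$ | 2 | 2 |
| Tikhonov | $\psi_{HR,\tau}$ | $s(1+s)^{-2-1/\tau}$ | 1 | $1+1/\tau$ |
| Landweber | $\psi_{QO}$ | $r^2(1-r)^2$ | 2 | any |
| Landweber | $\psi_{HR,\tau}$ | $s\,r^{2+1/\tau}$ | 1 | any |

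**PROPOSITION 2.2.** *These rules satisfy Assumption 2.1. For Tikhonov regularization, the upper bound in A2 is two-sided.*

*Proof.* A1 and A2 are read off from the formulas. For Landweber iteration, the lower bound uses $\|A\|<1$.

Each Tikhonov kernel has the form $\kappa(s)=s^{-b}\phi(1/s)$ with $\phi$ analytic and positive near $0$. Hence $-s^{3/2}\kappa'(s)$ is positive and decreasing for large $s$. Since $\alpha\,\partial_\alpha k_\alpha=-s\kappa'(s)$, integration in $\alpha$ gives A3.

For Landweber iteration, regard $j$ as a real variable and put $\Lambda=-\log(1-\lambda)$. Then $-\partial_jk$ equals
$$2\Lambda r^2(1-r)(1-2r)\qquad\text{or}\qquad\lambda\big((2+1/\tau)j\Lambda-1\big)r^{2+1/\tau}.$$
For large $j$, both expressions are positive on $[t,\|A\|^2]$, and their logarithmic derivatives in $\lambda$ are at most $C_t-2j$ there. Integration in $j$ gives A3. □

**DEFINITION 2.3.** *A noise cone is a nonempty set $\mathcal N\subset Y\setminus R(A)$ that is invariant under multiplication by positive numbers. The rule converges on $\mathcal N$ if*
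$$\|R_{\alpha^*(z_n)}z_n-x^\dagger\|\to0,\qquad z_n=Ax^\dagger+e_n, \tag{2.2}$$
*for every $x^\dagger\ne0$, every null sequence $(e_n)$ in $\mathcal N$, and every choice of minimizers. The error in (2.2) is taken to be $\infty$ if no minimizer exists. The rule converges for a single element $e$ if it converges on the ray $\{te:t>0\}$.*

For $t>0$ we put
$$H_e(t)=\int_{\{\lambda>t\}}\hat e^2,\qquad T_e(t)=\int_{\{\lambda\le t\}}(\lambda/t)^p\,\hat e^2,\qquad W_e(t)=H_e(t)+T_e(t).$$
Thus $W_e(t)=\int\min\{1,\lambda/t\}^p\hat e^2$, which is finite and nonincreasing. The set $\mathcal N_p$ of [7, Definition 4.4] is given by the Muckenhoupt condition
$$H_e(t)\le\nu\,T_e(t)\qquad\text{for }0<t\le t_* . \tag{2.3}$$
For a single element, $e\in\mathcal N_p$ means that (2.3) holds with some $\nu$ and $t_*$. We have $\mathcal N_2\subset\mathcal N_1$.

## 3. Convergence and stability

The aim of this section is Theorem 3.5, which characterizes convergence in two ways.

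**3.1. Abstract conditions.** We call $\alpha\in M$ a *record* for $z$ if $\psi(\alpha,z)\le\psi(\gamma,z)$ for all $\gamma\in M_\alpha$. Every minimizer over $M$, or over one of the sets $M_t$, is a record.

**CONDITION 3.1 (Stability).** *There is a constant $C$ such that*
$$\|R_\alpha e\|\le C(\|x\|+\|e\|)$$
*whenever $x\in X$, $e\in\mathcal N$, and $\alpha$ is a record for $Ax+e$.*

The second condition involves only the noise. A *test function* for $\alpha$ is a function
$$f(\lambda)=\int_{M_\alpha}\big(k_\alpha(\lambda)-k_\gamma(\lambda)\big)\,d\omega(\gamma), \tag{3.1}$$
where $\omega$ is a finite nonnegative measure on $M_\alpha$, such that $f\ge-\frac12$ on $\Sigma$. Every function of the form (3.1) is continuous and satisfies $|f|\le C_{\alpha,\omega}\lambda$, so the integrals below converge absolutely.

**CONDITION 3.2 (Dual noise condition).** *There is a constant $\nu$ such that, for all $e\in\mathcal N$ and $\alpha\in M$, some test function $f$ for $\alpha$ satisfies*
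$$\|R_\alpha e\|^2\le\nu\Big(\|e\|^2+\int\frac f{1+f}\,\hat e^2\Big).$$

We shall repeatedly add a solution component to the data without causing cancellation.

**LEMMA 3.3.** *For $z\in Y$ and $u\in X$, let $z\oplus u=\operatorname{sgn}(z)\sqrt{z^2+\lambda u^2}$, where $\operatorname{sgn}0=1$. Then $z\oplus u=z+Ah$ with $\|h\|\le\|u\|$, and*
$$\psi(\gamma,z\oplus u)^2=\psi(\gamma,z)^2+\psi(\gamma,Au)^2\qquad\text{for all }\gamma\in M .$$

*Proof.* Pointwise, $|h|=\sqrt{\hat z^2+u^2}-|\hat z|\le|u|$. The identity follows from the definition of $\psi$. □

The next lemma says that, if no test function gives a large value, a small solution makes $\alpha$ almost a record. It rests on the convexity of the squared Hellinger distance.

**LEMMA 3.4.** *Let $e\in Y$, $\alpha\in M$, and $d>0$. Suppose that $\int\frac f{1+f}\hat e^2<d/2$ for all test functions $f$ for $\alpha$. Then for every $\eta>0$ there is $h\in X$ with $\|h\|^2<d$ and*
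$$\psi(\alpha,Ah+e)^2<\psi(\gamma,Ah+e)^2+\eta\qquad\text{for all }\gamma\in M_\alpha .$$

*Proof.* For measurable $\pi\ge0$ on $\Omega$, let $J(\pi)=\int(\sqrt\pi-|\hat e|)^2$. This functional is convex, and so is the set $P=\{J<\infty\}$. Each $\pi\in P$ equals $(\hat e+h)^2$ with $h=\operatorname{sgn}(\hat e)\sqrt\pi-\hat e$ and $\|h\|^2=J(\pi)$. Conversely, $J((\hat e+h)^2)\le\|h\|^2$ for every $h\in X$.

The formula $(D\pi)(\gamma)=\int(k_\alpha-k_\gamma)\pi$ defines an affine map $D:P\to C(M_\alpha)$. Hence
$$U=\{(s,\phi)\in\mathbb R\times C(M_\alpha):\ J(\pi)<s\text{ and }D\pi<\phi\text{ on }M_\alpha\text{ for some }\pi\in P\}$$
is nonempty, open, and convex. It is also stable under increasing $s$ and $\phi$.

Suppose that the assertion fails for some $\eta$. Then $(d,\eta)\notin U$. The Hahn-Banach and Riesz theorems give a number $a\ge0$ and a measure $\omega_0\ge0$, not both zero, such that
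$$aJ(\pi)+\int f_0\,\pi\ge ad+\eta\,\omega_0(M_\alpha)\qquad\text{for all }\pi\in P .$$
Here $f_0$ is given by (3.1) with $\omega=\omega_0$. The functions $\pi=\hat e^21_{\{\lambda<t\}}$ belong to $P$, and for them $\int f_0\pi\to0$ as $t\to0$. This excludes $a=0$, so we may take $a=1$. We obtain
$$\|h\|^2+\int f_0\,(\hat e+h)^2\ge d\qquad\text{for all }h\in X .$$

Replacing $h$ by large multiples shows that $\int(1+f_0)h^2\ge0$ for all $h$. Thus $f_0\ge-1$ on $\Sigma$, and $f=f_0/2$ is a test function. It satisfies $\|h\|^2+\int f(\hat e+h)^2\ge d/2$ for all $h$. The choice $h=-f\hat e/(1+f)\in X$ gives $\int\frac f{1+f}\hat e^2\ge d/2$, a contradiction. □

**3.2. Abstract equivalence result.**

**THEOREM 3.5 (Equivalence theorem).** *Let Assumption 2.1 hold, and let $\mathcal N$ be a noise cone. The following are equivalent:*

(i) *the rule converges on $\mathcal N$;*

(ii) *Condition 3.1 holds;*

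(iii) *Condition 3.2 holds.*

*If they fail, there are a null sequence $(e_n)$ in $\mathcal N$ and a dense $G_\delta$ set of solutions $x^\dagger$ for which the error in (2.2) has limit superior $\infty$, whichever minimizers are chosen.*

*Proof.* *Step 1: (iii) implies (ii).* Let $\alpha$ be a record for $Ax+e$, and let $f$ be a test function for $\alpha$. Integrating the record inequalities against $\omega$ gives $\int f(\hat e+x)^2\le0$. Completing the square shows that
$$x^2+f(\hat e+x)^2\ge\frac f{1+f}\,\hat e^2$$
pointwise. Hence $\int\frac f{1+f}\hat e^2\le\|x\|^2$, and (ii) follows.

*Step 2: (ii) implies (i).* Let $z_n=Ax^\dagger+e_n$ be as in Definition 2.3. If $\psi(\cdot,z_n)$ had no minimizer, its minimizers over $M_t$ would be records tending to $0$ as $t\to0$. This contradicts (ii), since $e_n\notin R(A)$.

Let $\alpha_n$ be a minimizer. As in [7, Proposition 3.1 and Lemma 3.4], we have $\limsup_n\psi(\alpha_n,z_n)\le\psi(\alpha,Ax^\dagger)$ for every $\alpha$, so $\psi(\alpha_n,z_n)\to0$. Since $\psi$ is continuous and $\psi(\cdot,Ax^\dagger)>0$, it follows that $\alpha_n\to0$. It remains to show that $R_{\alpha_n}e_n\to0$.

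Fix $\varepsilon>0$ and choose $t\le\|A\|^2$ with $\|x^\dagger1_{\{\lambda<t\}}\|\le\varepsilon$. Next choose $0<s'<s<t$ and a unit vector $u$ supported in $\{s'\le\lambda\le s\}$, where $s$ is so small that
$$\varepsilon^2\sqrt{t/s}\ge(\|x^\dagger\|+1)^2 .$$
Put $w_n=(z_n1_{\{\lambda<t\}})\oplus\varepsilon u$. By Lemma 3.3,
$$w_n=Ax_n+e_n\qquad\text{with}\qquad\|x_n\|\le2\varepsilon+\|e_n\|/\sqrt t .$$

We claim that $\alpha_n$ is a record for $w_n$ if $n$ is large. Let $\alpha_n<\gamma\le\gamma_{s'}$ and $\Delta=k_\gamma-k_{\alpha_n}$. By A3, we have $0<\Delta\le\Delta(t)$ on $\{\lambda\ge t\}$ and $\Delta\ge\sqrt{t/s}\,\Delta(t)$ on the support of $u$. Therefore, once $\|e_n\|\le\sqrt t$,
$$\int\Delta\,\hat w_n^2\ge\int\Delta\,\hat z_n^2+\Delta(t)\Big(\varepsilon^2\sqrt{t/s}-\|\hat z_n1_{\{\lambda\ge t\}}\|^2\Big)\ge0 .$$
For $\gamma\ge\gamma_{s'}$, the values $\psi(\gamma,w_n)\ge\varepsilon\psi(\gamma,Au)$ are bounded away from zero, whereas
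$$\psi(\alpha_n,w_n)^2\le\psi(\alpha_n,z_n)^2+\varepsilon^2\psi(\alpha_n,Au)^2\to0 .$$
This proves the claim. Now (ii) gives $\limsup_n\|R_{\alpha_n}e_n\|\le2C\varepsilon$, and $\varepsilon$ was arbitrary.

*Step 3: if (iii) fails, the last assertion holds, and hence (i) fails.* Use the failure of Condition 3.2 for $\nu=n^2$ and rescale the noise. This gives $e_n\in\mathcal N$ and $\alpha_n\in M$ such that
$$\|R_{\alpha_n}e_n\|^2=n,\qquad\|e_n\|^2+\int\frac f{1+f}\,\hat e_n^2<\frac1n$$
for all test functions $f$ for $\alpha_n$. Taking $f=0$ shows that $e_n\to0$, and then $\alpha_n\to0$ by (2.1). The sets
$$O_n=\{x:\ \psi(\alpha_n,Ax+e_n)<\psi(\gamma,Ax+e_n)\text{ for all }\gamma\in M,\ \gamma\ge2\alpha_n\}$$
are open. For $x^\dagger\in O_n$, every minimizer is less than $2\alpha_n$, so by (2.1) the error is at least $c\sqrt n-C\|x^\dagger\|$. By Baire's theorem, it suffices to show that $\bigcup_{n\ge N}O_n$ is dense for every $N$.

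Let $x_0$ be supported in $\{\lambda\ge t\}$ for some $t\in(0,\|A\|^2]$; such elements are dense. Fix $\varepsilon>0$ and a unit vector $u$ supported in $\{s'\le\lambda<t\}$ for some $s'>0$. For large $n$, A1 and A3 allow us to choose $\eta_n\in(0,1/n)$ with
$$\eta_n<\tfrac12\varepsilon^2\big(k_\gamma(t)-k_{\alpha_n}(t)\big)\qquad\text{for all }\gamma\in M\cap[2\alpha_n,\gamma_{s'}] .$$
Let $h_n$ be given by Lemma 3.4 with $d=2/n$ and $\eta=\eta_n$. Put
$$v_n=Ah_n+e_n,\qquad w_n=\big(Ax_0+v_n1_{\{\lambda<t\}}\big)\oplus\varepsilon u .$$
Then $v_n\to0$, and $w_n=Ax_n+e_n$ with $\limsup_n\|x_n-x_0\|\le\varepsilon$.

For $2\alpha_n\le\gamma\le\gamma_{s'}$ and $\Delta=k_\gamma-k_{\alpha_n}$, A3 gives
$$\int\Delta\,\hat w_n^2\ge-\eta_n+\Delta(t)\big(\varepsilon^2-\|v_n\|^2/t\big)>0$$
if $n$ is large. For $\gamma\ge\gamma_{s'}$, the values $\psi(\gamma,w_n)$ are again bounded away from zero, whereas
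$$\psi(\alpha_n,w_n)^2\le\psi(\alpha_n,Ax_0)^2+\psi(1,v_n)^2+\eta_n+\varepsilon^2\psi(\alpha_n,Au)^2\to0 .$$
Hence $x_n\in O_n$ for all large $n$. □

## 4. An explicit noise condition

We now eliminate the measure $\omega$ from Condition 3.2. Put
$$\ell(\alpha)=\log\frac3\alpha,\qquad K_z(\alpha)=\int\min\{1,\ell(\alpha)k_\alpha(\lambda)\}\,\hat z^2 .$$

**CONDITION 4.1 (Logarithmic noise condition).** *There is a constant $\nu$ such that*
$$\|R_\alpha e\|^2\le\nu\big(\|e\|^2+K_e(\alpha)\big)\qquad\text{for all }e\in\mathcal N,\ \alpha\in M . \tag{4.1}$$

By (2.1) and A2, we have $cH_e(\alpha)\le\|R_\alpha e\|^2\le CW_e(\alpha)$ and $T_e(\alpha)\le CK_e(\alpha)$. Up to a change of $\nu$, the left-hand side of (4.1) may therefore be replaced by $H_e(\alpha)$ or by $W_e(\alpha)$. Because of the term $\|e\|^2$, only small $\alpha$ matter.

Thus (4.1) follows from (2.3). Since the kernel is bounded, it also follows from the abstract noise condition $\|R_\alpha e\|\le C\psi(\alpha,e)$ of [5] and [7, Condition 3.10].

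**4.1. Convergence analysis.** A *grid* is a finite subset of $M$ whose points differ pairwise by a factor of at least $2$. Every interval $[s,t]\subset(0,1]$ with $t/s\ge1/q$ contains a grid with at least $c\log(t/s)$ points. For a grid $I\subset[s,t]$ and $L\ge1$, A2 and summation of geometric series give
$$\sum_{\gamma\in I}k_\gamma(\lambda)\le C\min\{1,(\lambda/s)^p,(t/\lambda)^b\}, \tag{4.2}$$
$$\sum_{\gamma\in I}\min\{1,Lk_\gamma(\lambda)\}\le C(1+\log L)\min\{1,L\lambda/s\}^p . \tag{4.3}$$
For (4.3), note that at most $C(1+\log L)$ grid points lie in $[\lambda/L,L\lambda]$, and that the other points contribute at most $C$. By (4.2), the sum is also at most $CL(\lambda/s)^p$.

The first lemma shows that (4.1) forces the propagated noise to grow.

**LEMMA 4.2.** *Let Condition 4.1 hold. There are $\alpha_1,C_1>0$ such that*
$$W_e(\beta)\le C_1\Big(\|e\|^2+\frac{\log\ell(\alpha)}{\log(\beta/\alpha)}\,W_e(\alpha)\Big)$$
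*for all $e\in\mathcal N$, $0<\alpha\le\alpha_1$, and $\alpha\ell(\alpha)^2\le\beta\le1$.*

*Proof.* Write $\ell=\ell(\alpha)$. Since $\beta/(\alpha\ell)\ge\max\{\ell,\sqrt{\beta/\alpha}\}$, for small $\alpha$ there is a grid $I\subset[\alpha\ell,\beta]$ with at least $c\log(\beta/\alpha)$ points. For $\gamma\in I$,
$$W_e(\beta)\le W_e(\gamma)\le C\Big(\|e\|^2+\int\min\{1,\ell k_\gamma\}\,\hat e^2\Big).$$
Average over $I$ and apply (4.3) with $L=\ell$ and $s=\alpha\ell$. □

**PROPOSITION 4.3.** *Let Condition 4.1 hold, and let $0<\vartheta<1$. There is a constant $C$ such that*
$$\|R_\alpha e\|^2\le C\Big(\|e\|^2+\int\min\{1,\alpha^\vartheta/\lambda\}^b\,x^2\Big)$$
*whenever $x\in X$, $e\in\mathcal N$, and $\alpha$ is a record for $Ax+e$.*

*Proof.* By (2.1), we may assume that $\alpha$ is small. Let $B$ be the integral on the right-hand side, and put $z=Ax+e$, $\ell=\ell(\alpha)$, and $\beta=\alpha^{(1+\vartheta)/2}$. Take a grid $I\subset[\beta,\alpha^\vartheta]$ with at least $c\ell$ points. The record property and (4.2) yield
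$$K_z(\alpha)\le\ell\,\psi(\alpha,z)^2\le C\sum_{\gamma\in I}\psi(\gamma,z)^2\le C\big(B+W_e(\beta)\big).$$
Moreover, $K_{Ax}(\alpha)\le CB$, because $\ell\alpha^b\le C\alpha^{\vartheta b}$. Since $K_e\le2K_z+2K_{Ax}$, Condition 4.1 and Lemma 4.2 give
$$W_e(\alpha)\le C\big(\|e\|^2+B+W_e(\beta)\big)\le C\big(\|e\|^2+B\big)+C\,\frac{\log\ell}{\ell}\,W_e(\alpha).$$
For small $\alpha$, the last term can be absorbed into the left-hand side. □

For the converse, we say that $A$ has *bounded gaps* if there is $\Gamma\ge2$ such that
$$\Sigma\cap(t/\Gamma,t)\neq\emptyset\qquad\text{for all }0<t\le1 .$$
This holds if $\Sigma$ is an interval, and if the eigenvalues satisfy $\lambda_i\asymp i^{-a}$ or $\lambda_i\asymp\exp(-ai)$ with $a>0$. For such operators we put $t_j=\Gamma^{-j}$ and fix unit vectors $u_j$ supported in $\{t_{j+1}<\lambda<t_j\}$, $j\ge0$.

**THEOREM 4.4 (Exact noise condition).** *Let Assumption 2.1 hold, and let $\mathcal N$ be a noise cone. If Condition 4.1 holds, the rule converges on $\mathcal N$. If $A$ has bounded gaps and the rule converges on $\mathcal N$, then Condition 4.1 holds.*

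*Proof.* Proposition 4.3 implies Condition 3.1, so the first assertion follows from Theorem 3.5.

For the second assertion, Theorem 3.5 provides Condition 3.1. Fix $e\in\mathcal N$ and $\alpha\in M$, and write $\ell=\ell(\alpha)$ and $K=K_e(\alpha)$. For a constant $\Theta\ge1$, let $u$ be the sum of all $u_j$ with $t_{j+1}\ge\Theta\alpha$. Then $\|u\|^2\le C\ell$, and $\psi(\alpha,Au)^2\le C/\Theta$ by A2.

If $\gamma\in M$ and $\gamma\ge\Gamma^2\Theta\alpha$, the sum contains the vector $u_j$ with $t_j\le\gamma<\Gamma t_j$. Hence $\psi(\gamma,Au)^2\ge c_0$, where $c_0>0$ does not depend on $\alpha$, $\gamma$, or $\Theta$. We fix $\Theta$, independently of $\alpha$ and $e$, so that $\psi(\alpha,Au)^2\le c_0/2$. Put
$$z=\big(e\,1_{\{\ell k_\alpha<1\}}\big)\oplus\sigma u,\qquad\sigma^2=\frac{2K}{c_0\ell}.$$

The definition of $K$ gives
$$\|\hat e\,1_{\{\ell k_\alpha\ge1\}}\|^2+\ell\,\psi\big(\alpha,e\,1_{\{\ell k_\alpha<1\}}\big)^2=K .$$
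By Lemma 3.3, therefore, $z=Ax+e$ with $\|x\|^2\le CK$, and
$$\psi(\alpha,z)^2\le\frac K\ell+\frac{c_0\sigma^2}2=c_0\sigma^2\le\psi(\gamma,z)^2\qquad\text{for }\gamma\ge\Gamma^2\Theta\alpha .$$
So $\psi(\cdot,z)$ has a minimizer $\alpha'$ over $M_\alpha$ with $\alpha'\le\Gamma^2\Theta\alpha$. This is a record for $z$. By (2.1) and Condition 3.1,
$$\|R_\alpha e\|^2\le C\|R_{\alpha'}e\|^2\le C\big(\|e\|^2+K\big).\qquad\square$$

**4.2. Convergence rate analysis.** The weaker condition still gives rates. For Tikhonov regularization we recover, below saturation, the rate that [7, Theorem 5.1] obtains from (2.3). For operators with bounded gaps, this rate is thus a consequence of mere convergence.

**COROLLARY 4.5.** *Let the noise cone $\mathcal N$ satisfy Condition 4.1, and let $0\ne x^\dagger\in R((A^*A)^\mu)$ with $0<\mu\le b/2$. For $e\in\mathcal N$ and $\delta\to0$,*
$$\|R_{\alpha^*}e\|=O\big(\delta^{\frac{2\mu'}{2\mu'+1}}\big)\qquad\text{for every }0<\mu'<\mu .$$
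*For Tikhonov regularization with $\psi_{QO}$, $\psi_{DQO}$, or $\psi_{HR,1}$, and for $\mu<1$,*
$$\|R_{\alpha^*}y_\delta-x^\dagger\|=O\big(\delta^{\frac{2\mu}{2\mu+1}\mu}\big).$$

*Proof.* Proposition 4.3 with $\vartheta=\mu'/\mu$ and (2.1) give
$$\|R_{\alpha^*}e\|\le C\min\{\delta+(\alpha^*)^{\mu'},\ \delta/\sqrt{\alpha^*}\},$$
which implies the first estimate.

The approximation error is treated as in [8, 11]. Comparison with $\alpha\asymp\delta^{2/(2\mu+1)}$ shows that $\psi(\alpha^*,y_\delta)\le C\delta^{2\mu/(2\mu+1)}$. The three kernels satisfy $k_\alpha(\lambda)\ge c\alpha^2\lambda^2$, so $\psi(\alpha^*,y_\delta)\ge c\alpha^*\|A^*y_\delta\|$. Since $A^*y_\delta\to A^*Ax^\dagger\neq0$, we get $\alpha^*=O(\delta^{2\mu/(2\mu+1)})$. The approximation error is $O((\alpha^*)^\mu)$, and the first estimate is of smaller order than the asserted bound if $\mu'$ is close to $\mu$. □

## 5. Case studies

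**5.1. The smoothest admissible noise.** Noise outside $R(A)$ can still be too smooth for these rules. The threshold lies at a growth of $\|R_\alpha e\|$ like $\alpha^{-c/\log\log(1/\alpha)}$. Put $\varphi=\ell/\log\ell$.

**THEOREM 5.1.** *Let Assumption 2.1 hold, and let $A$ have bounded gaps.*

(a) *If $e\notin R(A)$ and $\log\|R_\alpha e\|=o(\varphi(\alpha))$ as $\alpha\to0$, then the rule does not converge for $e$.*

(b) *For every $a>0$ there is $e\notin R(A)\cup\mathcal N_1$ with $\log\|R_\alpha e\|\sim a\varphi(\alpha)$ for which the rule converges.*

*Proof.* (a) Suppose that the rule converges. By Theorem 4.4, Lemma 4.2 applies. Take $m\ge\max\{2,4C_1\}$. Since $W_e(\alpha)\to\infty$, we have
$$W_e(\alpha\ell(\alpha)^m)\le\tfrac12W_e(\alpha)$$
for all $\alpha$ below some $\alpha_2$. Starting from a small $t$, at least $c\varphi(t)$ steps $\alpha\mapsto\alpha\ell(\alpha)^m$ are needed to pass $\alpha_2$. Hence $W_e(t)\ge2^{c\varphi(t)}W_e(1)$.

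On the other hand, let $0<\varepsilon\le\frac12$. For small $t$, the hypothesis gives $H_e(t)\le\exp(\varepsilon\varphi(t))$, and we have $\varphi(2^{-i}t)\le\varphi(t)+i\log2$. Thus
$$W_e(t)\le2\sum_{i\ge0}2^{-i}H_e(2^{-i}t)\le C\exp(\varepsilon\varphi(t)).$$
This is a contradiction if $\varepsilon$ is small.

(b) Put
$$G_j=\exp\Big(2a\log\Gamma\,\frac j{\log j}\Big),\qquad\hat e=\sum_{j\ge3}\sqrt{G_{j+1}-G_j}\;u_j .$$
Since $G_j\to\infty$ and $G_{j+1}/G_j\to1$, this defines $e\in Y\setminus R(A)$. For either value of $p$,
$$H_e(t_j)=G_j-G_3,\qquad T_e(t_j)\le\sum_{i\ge0}\Gamma^{-i}(G_{j+i+1}-G_{j+i})=o(G_j).$$
Hence $e\notin\mathcal N_1$, and $\|R_\alpha e\|^2\asymp G_j$ for $t_{j+1}<\alpha\le t_j$. This gives the stated growth.

For $\alpha/\sqrt{\ell(\alpha)}\le\lambda\le\alpha$, A2 gives $\ell(\alpha)k_\alpha(\lambda)\ge c$. For large $j$, this band contains the supports of $u_{j+1},\dots,u_{j+m}$ with $m\asymp\log j$. Therefore
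$$K_e(\alpha)\ge c\,(G_{j+m+1}-G_{j+1})\ge cG_j ,$$
and Condition 4.1 holds. □

**5.2. Comparison of the rules.** Let $A$ have bounded gaps. Up to constants, the left-hand side of (4.1) does not depend on the method, while the right-hand side increases with the kernel. For the Tikhonov kernels, both sides change by a bounded factor when $\alpha$ does, so the choice of $M$ is irrelevant. Theorem 4.4 therefore gives the following implications for convergence on any noise cone, where L stands for Landweber and T for Tikhonov:
$$\psi_{QO}^{\rm L}\ \Longrightarrow\ \psi_{QO}^{\rm T}\ \Longleftrightarrow\ \psi_{DQO}^{\rm T}\ \Longrightarrow\ \psi_{HR,1}^{\rm T}\ \Longrightarrow\ \psi_{HR,\infty}^{\rm T}. \tag{5.1}$$

To separate the rules, we use noise that vanishes on long spectral intervals. Given $a>0$, choose $j_1<j_2<\dots$ such that $s_n=t_{j_n}$ satisfies $s_n/s_{n+1}\asymp\ell(s_n)^a$. Define $e_a\in Y\setminus R(A)$ by
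$$\hat e_a=\sum_n\Gamma^{n/4}u_{j_n}.$$

**THEOREM 5.2.** *Let $A$ have bounded gaps. A rule from Proposition 2.2 converges for $e_a$ if and only if $a\le a_0$, where $a_0$ is given by the following table. In particular, none of the one-way implications in (5.1) can be reversed.*

| | quasi-optimality | Hanke-Raus |
|---|---|---|
| Landweber | $1/2$ | $1$ |
| Tikhonov | $1$ | $1+(1+1/\tau)^{-1}$ |

*Proof.* Let $e=e_a$ and $s_{n+1}\le\alpha\le s_n$, so that $\ell(\alpha)\asymp\ell(s_n)$. Put
$$\Xi(\alpha)=(\alpha/s_n)^b+(s_{n+1}/\alpha)^p .$$
Summing geometric series in (2.1) and A2 gives
$$\|R_\alpha e\|^2\asymp\Gamma^{n/2},\qquad K_e(\alpha)\le\ell(\alpha)\psi(\alpha,e)^2\le C\Gamma^{n/2}\ell(\alpha)\Xi(\alpha).$$
For large $n$, the minimum of $\Xi$ over $M\cap[s_{n+1},s_n]$ is of order $\ell(s_n)^{-a/(1/p+1/b)}$. So (4.1) fails if $a>1/p+1/b$.

For Tikhonov regularization, the terms with indices $n$ and $n+1$ give
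$$K_e(\alpha)\ge c\Gamma^{n/2}\min\{1,\ell(\alpha)\Xi(\alpha)\}.$$
Thus (4.1) holds for $a\le1/p+1/b$.

For Landweber iteration, the term with index $n+1$ gives the same bound with $(s_{n+1}/s_n)^p$ in place of $\Xi(\alpha)$. Thus (4.1) holds for $a\le1/p$. It fails for $a>1/p$ because $b$ is arbitrary. Theorem 4.4 completes the proof. □

**5.3. Random noise.** Let $A$ be compact, and let $AA^*$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ with orthonormal eigenvectors $v_i$. We show that it suffices to impose the Muckenhoupt condition on the deterministic amplitudes of the noise. No assumption on gaps is made.

**THEOREM 5.3.** *Let Assumption 2.1 hold, let $A$ be compact, and let $0\ne\bar e=\sum_i\sigma_iv_i\in\mathcal N_p$. Let $\xi_i$ be independent random variables with uniformly bounded densities and with $\sup_i\mathbb E|\xi_i|^m<\infty$ for every $m$. Then, almost surely, $e=\sum_i\sigma_i\xi_iv_i$ lies in $Y\setminus R(A)$, its ray satisfies Condition 4.1, and the rule converges for $e$.*

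*Proof.* We have $\mathbb E\|e\|^2<\infty$, so $e\in Y$ almost surely. Write $\bar W=W_{\bar e}$ and $\bar T=T_{\bar e}$. By (2.3), $\bar T\le\bar W\le(1+\nu)\bar T$ on $(0,t_*]$. The function $\bar W$ is locally Lipschitz, and $-t\bar W'=p\bar T$ almost everywhere. With $\theta=p/(1+\nu)$, we obtain the familiar scaling form of (2.3) (cf. [2] and [7, Section 6]):
$$\bar W(s)\ge(t/s)^\theta\,\bar W(t)\qquad\text{for }s\le t\le t_* . \tag{5.2}$$

Next we show that, for every $m$,
$$\mathbb P\big(T_e(t)\le\varepsilon\bar W(t)\big)\le C_m\,\varepsilon^{m/2}\qquad\text{for }t\le t_*,\ \varepsilon>0 . \tag{5.3}$$
Put $a_i=\lambda_i^{p-1}\sigma_i^2$, so that
$$t^p\bar T(t)=\sum_{\lambda_i\le t}a_i,\qquad t^pT_e(t)=\sum_{\lambda_i\le t}a_i\xi_i^2 .$$
The function $\Phi(t)=t^p\bar W(t)$ is positive, continuous, and nondecreasing, and it tends to $0$ as $t\to0$. Hence there are $t=s_0>s_1>\dots>s_m$ with $\Phi(s_{l+1})=\Phi(s_l)/(2+2\nu)$. The disjoint index sets $B_l=\{i:s_{l+1}<\lambda_i\le s_l\}$, $0\le l<m$, satisfy
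$$\sum_{i\in B_l}a_i\ge\frac{\Phi(s_l)}{1+\nu}-\Phi(s_{l+1})\ge(2+2\nu)^{-m}\Phi(t).$$

If $\sum_{B_l}a_i\xi_i^2\le\eta\sum_{B_l}a_i$, then the indices with $\xi_i^2\le2\eta$ carry at least half of the weight of $B_l$. By Markov's inequality, this has probability at most $2\sup_i\mathbb P(\xi_i^2\le2\eta)\le C\sqrt\eta$. The event in (5.3) forces this to happen in each of the $m$ independent blocks, with $\eta=(2+2\nu)^m\varepsilon$. This proves (5.3).

By Minkowski's inequality, every moment of $W_e(t)/\bar W(t)$ is bounded uniformly in $t$. Put $\beta_j=2^{-j}$ and $\beta_j'=\beta_j/\sqrt j$. We combine the moment bounds, (5.2), and (5.3) for large $m$ with the Borel-Cantelli lemma. Almost surely, for all large $j$,
$$T_e(\beta_j')\ge j^{-\theta/4}\bar W(\beta_j')\ge j^{\theta/4}\bar W(\beta_j)\ge W_e(\beta_j).$$
In particular, $T_e$ is unbounded, so $e\notin R(A)$.

For $\beta_j\le\alpha\le2\beta_j$ and $\lambda\le\beta_j'$, A2 and $p\le2$ give $\min\{1,\ell(\alpha)k_\alpha(\lambda)\}\ge c(\lambda/\beta_j')^p$. Hence
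$$K_e(\alpha)\ge c\,T_e(\beta_j')\ge c\,W_e(\alpha)$$
for all small $\alpha$. This gives Condition 4.1, and Theorem 4.4 applies. □

As an example, let $\lambda_i\asymp\exp(-ai)$ with $a>0$, let $\sigma_i^2\asymp i^{-\rho}$ with $\rho>1$, and let the $\xi_i$ be standard Gaussian. For $t\asymp\exp(-an)$, both sides of (2.3) with $p=2$ are of order $n^{-\rho}\exp(an)$ for $\bar e$, so $\bar e\in\mathcal N_2$. By [9, Theorem 3], $e\notin\mathcal N_2$ almost surely. Nevertheless, each rule in Proposition 2.2 converges for $e$ almost surely, and Corollary 4.5 applies. The exceptional null set does not depend on $x^\dagger$.

**5.4. Large gaps and the backward heat equation.** Raus and Hämarik [12] observed numerically that the quasi-optimality rule can fail when consecutive eigenvalues are far apart. For a family of operators with growing gaps, Theorem 3.5 locates the threshold.

**THEOREM 5.4.** *Let $A$ be compact with simple eigenvalues $\lambda_n$. Suppose that $\rho_n=\lambda_n/\lambda_{n+1}$ is nondecreasing and that $\log\rho_n/\log n\to\infty$, and put*
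$$\chi=\limsup_{n\to\infty}\frac{\log\rho_n}{\log\rho_{n-1}} .$$
*Let $e\in Y$ satisfy $|\langle e,v_n\rangle|\ge n^{-N}$ for some $N$ and all large $n$. For Tikhonov regularization with $\psi_{QO}$ and $M=(0,1]$, the following hold.*

(a) *$\mathcal N_2=\{0\}$, and the ray of $e$ violates Condition 4.1.*

(b) *If $\chi<2$, the rule converges for $e$.*

(c) *If $\chi>2$, the rule does not converge for $e$.*

*Proof.* Put $a_n=|\langle e,v_n\rangle|/\sqrt{\lambda_n}$. Then $a_{n+1}/a_n=\rho_n^{1/2+o(1)}$. Thus $a_n$ grows and $\lambda_na_n$ decays faster than geometrically, and $e\notin R(A)$. For large $n$ and $\lambda_{n+1}\le\alpha\le\lambda_n$, it follows that
$$\|R_\alpha e\|\asymp a_n+a_{n+1}\frac{\lambda_{n+1}}\alpha,\qquad\psi(\alpha,e)\asymp a_n\frac\alpha{\lambda_n}+a_{n+1}\frac{\lambda_{n+1}}\alpha . \tag{5.4}$$
At $\alpha_n=\lambda_n\rho_n^{-1/4}$, this gives
$$\|R_{\alpha_n}e\|\asymp a_n,\qquad\psi(\alpha_n,e)^2=a_n^2\rho_n^{-1/2+o(1)} . \tag{5.5}$$

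(a) We have $\ell(\alpha_n)\le Cn\log\rho_n=\rho_n^{o(1)}$. By (5.5), $K_e(\alpha_n)=o(a_n^2)$, so (4.1) fails.

Now let $z\in\mathcal N_2$ and $S_n=\sum_{i\ge n}\lambda_i\langle z,v_i\rangle^2$. Letting $t\uparrow\lambda_n$ in (2.3) gives $S_n\le(1+\nu)S_{n+1}$ for large $n$. Hence
$$S_n\le(1+\nu)^m\lambda_{n+m}\|z\|^2\to0\qquad\text{as }m\to\infty .$$
So $T_z$ vanishes near $0$, and (2.3) forces $z=0$.

(b) Suppose that Condition 3.1 fails. By homogeneity, there is a sequence of pairs $(x,\alpha)$ such that $\alpha$ is a record for $z=Ax+e$ and $\|x\|+\|e\|=o(V)$, where $V=\|R_\alpha e\|$. Then $\alpha\to0$. Define $n$ by $\lambda_{n+1}\le\alpha<\lambda_n$.

For $\gamma=\sqrt{\lambda_{n-1}\lambda_n}$, we have $k_\gamma\le1/\rho_{n-1}$ on $\Sigma$. Together with (5.4), this gives
$$\psi(\alpha,z)\le\psi(\gamma,z)\le C\rho_{n-1}^{-1/2}(\|x\|+a_n)\le C\rho_{n-1}^{-1/2}V . \tag{5.6}$$
Since $V\le Ca_{n+1}$, the $(n+1)$st coefficient of $\hat z$ eventually has modulus at least $a_{n+1}/2$. Hence
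$$a_{n+1}\lambda_{n+1}/\alpha\le C\psi(\alpha,z)=o(V),$$
and $V\asymp a_n$ by (5.4).

The $n$th coefficient of $\hat z$ therefore eventually has modulus at least $a_n/2$. These two coefficients and the arithmetic-geometric mean inequality give
$$\psi(\alpha,z)^2\ge c\,a_na_{n+1}/\rho_n=a_n^2\rho_n^{-1/2+o(1)} .$$
Comparison with (5.6) yields $\rho_{n-1}\le\rho_n^{1/2+o(1)}$ along the sequence, so $\chi\ge2$. Thus Condition 3.1 holds if $\chi<2$, and Theorem 3.5 applies.

(c) There is $\varepsilon>0$ such that $\rho_{n-1}\le\rho_n^{1/2-\varepsilon}$ for infinitely many $n$. For such $n$, let $u\in X$ have its first $n$ coefficients equal to $a_n/n$ and all others zero. Then $z=e\oplus u=Ax+e$ with $\|x\|\le a_n/\sqrt n$. By Lemma 3.3 and (5.5),
$$\psi(\alpha_n,z)^2\le a_n^2\rho_n^{-1/2+o(1)},\qquad\psi(\gamma,z)^2\ge\frac{c\,a_n^2}{n^2\rho_{n-1}}\quad\text{for }\lambda_n\le\gamma\le1 .$$
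For large such $n$, a minimizer $\alpha$ over $M_{\alpha_n}$ is therefore a record below $\lambda_n$. It satisfies $\|R_\alpha e\|\ge ca_n$, so Condition 3.1 fails. □

For $\lambda_n=\exp(-a^n)$ with $a>1$, we have $\chi=a$, so the rule converges for $a<2$ and fails for $a>2$.

The backward heat equation on an interval with Dirichlet conditions has $\lambda_n=\exp(-an^2)$ and $\chi=1$. By the Borel-Cantelli lemma, Gaussian coefficients with variances of order $n^{-\rho}$, $\rho>1$, satisfy the hypothesis on $e$ almost surely. Hence the quasi-optimality rule converges almost surely for this problem, although $\mathcal N_2=\{0\}$. The example also shows that the gap assumption cannot be dropped from the second half of Theorem 4.4.

## 6. Discussion

The quantity $K_e(\alpha)$ is a squared K-functional in the sense of interpolation theory:
$$K_e(\alpha)\asymp\inf_{x\in X}\big\{\|x\|^2+\ell(\alpha)\,\psi(\alpha,Ax+e)^2\big\}.$$
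This explains Condition 4.1. To make the rule select $\alpha$, a solution can cancel some of the noise near $\alpha$, which costs the first term. It must also keep $\psi$ above the remaining value on about $\log(1/\alpha)$ larger scales, which costs the second term. For operators with bounded gaps, the rule converges exactly when this total cost, together with $\|e\|^2$, controls the squared propagated noise.

The Muckenhoupt condition asks the noise to be visible to $\psi$ at every single scale. Condition 4.1 allows it to vanish on spectral intervals whose endpoints differ by a power of $\log(1/\alpha)$, and Theorem 5.2 gives that power for each rule on a model family. This tolerance is why occasional runs of small Gaussian coefficients do no harm. It also shows that the saturation of Tikhonov regularization enlarges the set of admissible noise.

Some cases are not covered. Spectral cutoff violates A1, and the L-curve functional is not of the quadratic form considered here. For spectra with unbounded gaps, the exact criterion is Condition 3.2, for which we have no closed form, and Theorem 5.4 leaves $\chi=2$ open. Finally, the necessity statements concern convergence for all nonzero solutions. Weaker noise conditions may suffice if the solution is known to satisfy a source condition.
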